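# How Much Genome Can Crossover Save? (A Sharp Threshold for Binary Expressive Encodings)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures how much shorter an expressive encoding can be when it uses crossover in place of mutation. The setting is that of binary genomes, arbitrary genotype-phenotype maps, and $n$-bit phenotypes. Every child distribution must be approximated to pointwise error $\epsilon=2^{-(\gamma+o(1))n}$, where $\epsilon\to0$ and $0\le\gamma<1$. A pair of parents offers uniform crossover three states per locus, so counting allows a genome shorter than that of single-point mutation by a factor of $\log_2 3$. A lower bound shows that, asymptotically, none of this saving can be realized when $\gamma=0$. For small $\gamma>0$, the best factor is $1+(\frac{\ln 2}{4}+o(1))\gamma\log_2^2(1/\gamma)$. The full factor $\log_2 3$ is attained if and only if $\gamma\ge\log_{108}4\approx0.296$. One-point crossover, in contrast, saves a factor of asymptotically 2 throughout the range.

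## 1 Introduction

An encoding is *expressive* if one application of a simple genetic operator to suitable parents can approximate any distribution of child phenotypes. Meyerson, Qiu, and Miikkulainen [10] introduced this notion and showed that genetic programs have the property. For $m$ phenotypes of $n$ bits and error $\epsilon$, their programs have size $O(mn-m\log\epsilon)$ under uniform crossover and $O(mn/\epsilon)$ under single-point mutation. From this gap they raised the possibility that crossover is inherently more compact.

Crossover and mutation have been compared by their effect on schemata [13], by running time [4], and by the rate at which a population acquires information [7]. A comparison by genome length needs lower bounds that hold for every encoding, and [10] gives only upper bounds on length.

Routine coding arguments show that, in the range studied here, the optimal lengths for the two operators differ by at most a factor of $\log_2 3+o(1)$. The difficulty is to decide how much of that factor is real. Two parents can store information in the set of loci at which they differ. However, a child inherits one allele per locus and does not see that set. This paper determines when such information can be used:

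- **No saving at subexponential accuracy.** If $\epsilon\to0$ and $\epsilon=2^{-o(n)}$, uniform crossover needs asymptotically as many bits as mutation.
- **A saving at exponential accuracy.** If $\epsilon=2^{-\gamma n}$ with $0<\gamma<1$, it needs a constant fraction fewer. As $\gamma\to0$, this fraction is found together with its leading constant.
- **A sharp threshold.** In the same range, the counting limit is reached exactly when $\gamma\ge\log_{108}4$.

## 2 Conceptual Framework

This section fixes the model and the notation.

### 2.1 Encodings

Let $Y=\{0,1\}^n$ and $N=2^n$. An *encoding of length $L$* is any map $E:\{0,1\}^L\to Y$. The map is fixed before the target distribution is chosen, so everything that depends on the target is stored in the parents.

**Definition 1** (after [10]). $E$ is *$\epsilon$-expressive* for an operator if, for all prescribed parent phenotypes and every distribution $\mu$ on $Y$, there are parents with those phenotypes whose random child $z$ satisfies
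$$\big|\Pr[E(z)=y]-\mu(y)\big|<\epsilon\qquad\text{for all }y\in Y.$$

### 2.2 Genetic Operators

*Single-point mutation* flips one uniformly chosen bit of a parent $x'$.

*Uniform crossover* takes each bit independently from $x'$ or $x''$, with equal probability. A locus is *fixed* if the parents agree there, and *free* otherwise. The child is uniform on a subcube of $\{0,1\}^L$, and there are $3^L$ subcubes.

*One-point crossover* draws $c$ uniformly from $\{1,\dots,L-1\}$. It takes the first $c$ bits from $x'$ and the rest from $x''$.

The least lengths of $\epsilon$-expressive encodings for these operators are denoted by $L_{\rm mut}$, $L_{\rm uni}$, and $L_{\rm one}$. The prescribed parent phenotypes are $y'$ and $y''$.

### 2.3 Accuracy

Write $\lg=\log_2$. A sequence $\epsilon=\epsilon(n)$ *has exponent $\gamma$* if $\epsilon\to0$ and $\lg(1/\epsilon)/n\to\gamma$. Unless stated otherwise, $n\to\infty$ and $\epsilon$ has an exponent $\gamma\in[0,1)$. The natural unit of length is
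$$T=\frac{\lg(\epsilon N)}{\epsilon}=(1-\gamma+o(1))\frac n\epsilon,$$
which is asymptotically the number of bits in an unordered table of $1/\epsilon$ phenotypes.

Entropy $H$, binary entropy $h$, and relative entropy $D$ are measured in bits. For $b\in[-1,1]$, let
$$\varphi(b)=1-h\Big(\frac{1+b}2\Big).$$
This is the relative entropy of a random sign of mean $b$ with respect to a fair sign. It satisfies $b^2/(2\ln2)\le\varphi(b)\le b^2$, and $\varphi(b)\sim b^2/(2\ln 2)$ as $b\to0$.

## 3 The Advantage of Crossover

This section states the main result. The body of the paper gives proof sketches, and the appendices give complete proofs.

The starting point is a routine baseline. It uses Hamming codes [3], which have appeared in genotype-phenotype maps before as a source of robustness [11].

**Proposition 3.1.** $L_{\rm mut}=(1+o(1))T$. *Moreover,* $L_{\rm uni}\ge(1-o(1))T/\lg3$ *and* $L_{\rm one}\ge(1-o(1))T/2$.

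*Proof sketch.* An expressive encoding must realize $2^{(1-o(1))T}$ different child distributions. For mutation, store a table as a Hamming codeword, and let the position of the error select an entry. ∎

**Definition 2** (Advantage). Let $\underline a(\gamma)$ be the infimum of $\liminf L_{\rm mut}/L_{\rm uni}$ over all sequences $\epsilon$ of exponent $\gamma$. Let $\overline a(\gamma)$ be the supremum of $\limsup L_{\rm mut}/L_{\rm uni}$ over the same sequences.

**Theorem 3.2.** *Let $\gamma^*=2/(2+3\lg3)=\log_{108}4$.*

1. *$\underline a(0)=\overline a(0)=1$, and $\underline a(\gamma)>1$ for $0<\gamma<1$.*
2. *As $\gamma\downarrow0$, both $\underline a(\gamma)$ and $\overline a(\gamma)$ equal*
$$1+\Big(\frac{\ln2}4+o(1)\Big)\,\gamma\lg^2\frac1\gamma .$$
3. *$\overline a(\gamma)<\lg3$ for $\gamma<\gamma^*$, and $\underline a(\gamma)=\overline a(\gamma)=\lg3$ for $\gamma^*\le\gamma<1$.*

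Proposition 3.1 gives $\overline a(\gamma)\le\lg3$. The remaining inequalities are Corollary 4.3, Theorem 5.2, and Theorem 5.3.

## 4 Short Encodings for Uniform Crossover

This section constructs encodings that store information in the positions of the free loci. The genome is divided into many blocks. Each block is rarely readable by the child, but with high probability some block is.

### 4.1 Special Case: Inheriting a Whole Block

Take a block of $\ell=3d$ loci, and split it into three sets of size $d$:

| | $U$ | free loci | $V$ |
|---|---|---|---|
| Parent $x'$ | $1\cdots1$ | $0\cdots0$ | $0\cdots0$ |
| Parent $x''$ | $1\cdots1$ | $1\cdots1$ | $0\cdots0$ |

The child does not know the split. But if its block has exactly $d$ ones, those ones form $U$. If it has exactly $d$ zeros, those zeros form $V$. Each event has probability $2^{-d}$, and the child recognizes it by counting.

There are about $3^\ell$ splits. With suitable labels on sets, $U$ and $V$ can carry two independent messages of about $\frac\ell2\lg3$ bits each. This is the coding problem for the Blackwell broadcast channel, which was solved by Gelfand [2]. The two kinds of children act as its two receivers.

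A table entry needs about $(1-\gamma)n$ bits. There are about $2^{\gamma n}$ blocks, so some block is readable if $d$ is slightly below $\gamma n$. These requirements meet when $\frac32\gamma\lg3=1-\gamma$, that is, at $\gamma=\gamma^*$.

### 4.2 General Case: Inheriting a Bias

For small $\gamma$, it is better to read a block as soon as its free loci lean toward one parent.

**Definition 3** (Two-way Block). An *$(\ell,r,p,\xi)$-block* consists of two sets $W_0,W_1\subseteq\{0,1\}^\ell$ and two maps $\mathrm{dec}_v:W_v\to\{0,1\}^r\cup\{\bot\}$, with the following property. For all $w_0,w_1\in\{0,1\}^r$ there is a subcube $C$ such that, for $z$ uniform on $C$ and $v\in\{0,1\}$:

- $\Pr[z\in W_v]=p$;
- given $z\in W_v$, the value $\mathrm{dec}_v(z)$ is always $w_v$ or $\bot$, and it is $\bot$ with probability at most $\xi$.

Let $\delta\in(0,1)$ be the fraction of free loci, and let $b\in(0,1]$ be the required bias. Define
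$$R=R(\delta,b)=1-\delta+h(b\delta)-\delta h(b).$$
The function $\psi(x)=-(1-x)\lg(1-x)$ is concave and vanishes at 0, so $\psi(b\delta)\ge\delta\psi(b)$. Hence
$$R\ge1-\delta+b\delta\lg(1/\delta)>0.\tag{1}$$

**Lemma 4.1.** *Fix $\delta$ and $b$. For all large $r$ there is an $(\ell,r,p,r^{-2})$-block with*
$$\ell=\frac{2r}R+O(\log r),\qquad \lg\frac1p=\frac{2\delta\varphi(b)}R\,r+O(\log r).$$

*Proof sketch.* Draw $U$ and $V$ from sparse random families, so that a biased child can usually identify the relevant set. Then label the members at random. ∎

This proof adapts Marton's binning method for broadcast channels [8], with a decoder that may give up but never errs. Kim and El Gamal [5] study a closely related noisy Blackwell channel, in which the receivers know the channel state.

**Theorem 4.2.** *For every $\gamma\in[0,1)$, $L_{\rm uni}\le(1+o(1))T$. If*
$$\frac{2\delta\varphi(b)}{R(\delta,b)}<\frac\gamma{1-\gamma},\tag{2}$$
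*then $L_{\rm uni}\le(1+o(1))T/R(\delta,b)$.*

*Proof sketch.* Store two table entries in each block. The child scans from a random position until it finds a readable block. The few phenotypes of large probability are stored separately, and failures are spread uniformly over $Y$. ∎

**Corollary 4.3.** *The lower bounds on $\underline a$ in Theorem 3.2 hold.*

*Proof sketch.* For parts 1 and 3, take $b=1$. For part 2, take $b=2/\lg(1/\delta)$. ∎

## 5 Limits of Uniform Crossover

An arbitrary encoding need not have blocks, and every phenotype may depend on every locus. This section gives lower bounds that cover all such encodings.

### 5.1 Problem Setup

Suppose two parents can produce each of $y_1,\dots,y_k$. Choose one child for each $y_j$, and write these children as the rows of a $k\times L$ array. The array determines $(y_1,\dots,y_k)$. The rows may be coupled in any way, and the aim is to couple them so that the array has a short description. This reduces to a question about one column. For the lower bounds, alleles are written as $\pm1$.

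**Definition 4** (Admissible Pair). A pair $(A,\lambda)$ of positive numbers is *admissible* if, for every $k\ge1$, there are a finite alphabet $\Sigma$, a distribution $P$ on $\Sigma$, and maps $\chi_1,\dots,\chi_k:\Sigma\to\{-1,1\}$ with two properties.

- $\Sigma$ contains symbols $+$ and $-$ such that $P(\pm)=2^{-A}$ and $\chi_j(\pm)=\pm1$ for all $j$.
- For all $b_1,\dots,b_k\in[-1,1]$, some distribution $\pi$ on $\Sigma$ has $\mathbb E_\pi\chi_j=b_j$ for all $j$, and
$$D(\pi\|P)\le A+\lambda\sum_{j}\varphi(b_j).$$

Thus $A$ is the price of a locus, and $\lambda$ is the price of biased inheritance. Neither may depend on $k$.

**Lemma 5.1.** *Let $(A,\lambda)$ be admissible, let $E$ have length $L$, and let $0<q\le1$. Call $(y_1,\dots,y_k)$ realizable if uniform crossover of some pair of parents produces each $y_j$ with probability at least $q$. Then at most $2^{AL}q^{-\lambda k}$ tuples are realizable. Consequently, if $\lambda\gamma<1$, then*
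$$\overline a(\gamma)\le A\,\frac{1-\gamma}{1-\lambda\gamma}.\tag{3}$$

*Proof sketch.* Generate the array column by column, and apply the chain rule for relative entropy. ∎

Coupling one coordinate at a time is Marton's technique [9]. The lemma is a tensorization argument of the kind used for reverse Brascamp–Lieb inequalities [6], and the freedom to couple receivers also underlies Sato's bound [12]. The main work here is to find admissible pairs that match Section 4.

### 5.2 Two Sharp Bounds

**Theorem 5.2.** *$\overline a(0)\le1$. As $\gamma\downarrow0$,*
$$\overline a(\gamma)\le1+\Big(\frac{\ln2}4+o(1)\Big)\gamma\lg^2\frac1\gamma.$$

*Proof sketch.* All rows can be made to agree, except with probability $\tau\approx(\frac12\sum_jb_j^2)^{1/2}$. An exceptional column costs about $\Lambda$ extra bits, where $\Lambda$ is a parameter. A unanimous column at a free locus is nearly a fair coin, which saves one bit. Finally, $\tau\Lambda-1\le\tau^2\Lambda^2/4$. ∎

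**Theorem 5.3.** *If $\gamma<\gamma^*$, then $\overline a(\gamma)<\lg3$.*

*Proof sketch.* Suppose $\sum_j\varphi(b_j)$ is bounded away from 2 from below at a free locus. Then some allele is acceptable to all rows with constant probability. Making it unanimous with a small probability $\kappa$ saves $\kappa\lg(1/\kappa)$ bits. Doing so shifts all $k$ rows in the remaining columns. A common random shift of size $\sqrt\kappa$ conceals this at a cost of $O(\kappa)$, independently of $k$. ∎

This explains why the construction of Section 4.1 finds the threshold. To reach the counting limit, a typical free locus must cost two bits of biased inheritance. The construction pays exactly that, one bit for each kind of child.

### 5.3 Extensions

The $mn$ bits that the crossover program of [10] spends on its phenotypes cannot be reduced by any constant factor when $m=2^{o(n)}$. This remains true if the encoding only has to handle distributions on $m$ phenotypes.

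**Corollary 5.4.** *Let $m=2^{o(n)}$. Suppose that, under uniform crossover, an encoding of length $L$ approximates the uniform distribution on every set of $m$ phenotypes to pointwise error $1/(2m)$. Then $L\ge(1-o(1))mn$.*

*Proof sketch.* Apply Lemma 5.1 with $k=m$ and $A$ close to 1. ∎

One-point crossover has no threshold in $[0,1)$. It reaches its own counting limit everywhere.

**Theorem 5.5.** *For every $\gamma\in[0,1)$, $L_{\rm one}=(\frac12+o(1))T$.*

*Proof sketch.* Marker bits locate the cut. The child reads half of a table entry on each side of it. ∎

The restriction on $\gamma$ excludes a simpler effect. Mutation has only $L$ equally likely outcomes, so it needs $L>1/(2\epsilon)$. The crossover construction of [10], with $m=N$, uses $O(N(n+\log(1/\epsilon)))$ bits. For $\gamma>1$, the advantage is therefore unbounded. The same effect appears if $m$ is restricted and $1/\epsilon$ is far larger than $mn$.

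## 6 Discussion and Future Work

*Biological Interpretation.* The two parent strings can be read as homologous chromosomes, and the child as a gamete. In this model, a single crossover point lets the gamete distribution express all the information in both chromosomes. Free recombination at subexponential accuracy lets it express only one chromosome's worth. The difference is due to linkage.

*Theory.* For fixed $0<\gamma<\gamma^*$, this paper shows that $1<\underline a(\gamma)\le\overline a(\gamma)<\lg3$. It does not determine these values, or prove that they coincide. Larger alphabets are another natural next case.

*Practice.* The lower bounds apply to any substrate whose genomes are bit strings of a common length, including programs and finite-precision networks recombined bit by bit. They do not apply to real weights of unlimited precision. The constructions are existence results. They are not claimed to fit a particular programming language, or to be easy for evolution to find.

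## 7 Conclusion

For binary expressive encodings with accuracy exponent $\gamma<1$, crossover saves at most a constant factor of genome length. One-point crossover always saves a factor of 2. Uniform crossover saves asymptotically nothing at $\gamma=0$, gains at a precisely known rate as $\gamma$ leaves 0, and reaches its limit of $\lg3$ exactly at $\gamma=\log_{108}4$.

## A Proofs for Section 3

Two devices are used repeatedly.

**Hard targets.** Let $k=\lfloor n/((n+1)\epsilon)\rfloor=(1+o(1))/\epsilon$. Then
$$\frac1k-\epsilon\ge\frac1{k(n+1)}.\tag{4}$$
Apply Definition 1 to the uniform distribution on any $k$ distinct phenotypes. An $\epsilon$-expressive encoding must have parents that produce each of them with probability at least $1/(k(n+1))$.

**Tables.** Put $r=n-\lfloor\lg(1/\epsilon)\rfloor$. Then $r=(1-\gamma+o(1))n$ and $r/\epsilon=(1+o(1))T$. The last $r$ bits of a phenotype are its *suffix*, and the others are its *prefix*.

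There are at most $1/\epsilon$ prefixes. All prefixes of a sorted table with $O(1/\epsilon)$ entries can therefore be stored in $O(1/\epsilon)$ bits, by writing the multiplicity of each prefix in unary [1]. All fields are padded to lengths that depend only on $n$ and $\epsilon$. Note that $n+1/\epsilon=o(T)$.

For $k=\lceil1/\epsilon\rceil$, round each $k\mu(y)$ up or down so that the results sum to $k$. List each $y$ that many times, in sorted order. A uniform entry of this *rounded table* approximates $\mu$ with pointwise error below $1/k\le\epsilon$.

**Proof of Proposition 3.1.** Take $k$ as in (4). A distribution has at most $k(n+1)$ points of mass at least $1/(k(n+1))$. It therefore serves at most $\binom{k(n+1)}k\le(e(n+1))^k$ hard targets. There are $\binom Nk\ge(N/k)^k$ hard targets, so the encoding realizes at least
$$\Big(\frac{N}{ek(n+1)}\Big)^k=2^{(1-o(1))T}$$
child distributions. The three operators realize at most $2^L$, $3^L$, and $4^L$, respectively. This proves the lower bounds.

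For the upper bound, take $k=\lceil1/\epsilon\rceil$. The phenotype $y'$ and the rounded table occupy $kr+O(n+k)$ bits. Encode them with a shortened Hamming code, padded so that its length $L$ is divisible by $k$. Then $L=(1+o(1))T$.

On a codeword, let $E$ return the stored $y'$. A word at distance one from a codeword determines both that codeword and the flipped position $i$. On such a word, let $E$ return entry $1+(i\bmod k)$ of the table. Define $E$ arbitrarily elsewhere. Mutating the codeword then yields a uniform entry. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** For an integer $\ell_0$, set
$$g=\Big\lfloor\frac{(1-\delta)\ell_0}2\Big\rfloor,\qquad d=\ell_0-2g,\qquad f=\Big\lfloor\frac{(1-b)d}2\Big\rfloor,$$
$$Q=\binom{\ell_0}g\binom{g+d}g,\qquad J=\binom{g+f}g,\qquad \xi=r^{-2},\qquad\rho=\frac\xi{8J}.$$
The number $Q$ counts ordered pairs of disjoint $g$-subsets of the $\ell_0$ loci. By Stirling's formula,
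$$\lg\frac Q{J^2}=\ell_0\Big[h(\delta)+1-\delta-(1-b\delta)\,h\Big(\frac{(1-b)\delta}{1-b\delta}\Big)\Big]+O(\log\ell_0).$$
The bracket equals $R$, because the entropy of $(b\delta,(1-b)\delta,1-\delta)$ can be grouped in two ways:
$$h(\delta)+\delta h(b)=h(b\delta)+(1-b\delta)\,h\Big(\frac{(1-b)\delta}{1-b\delta}\Big).$$
So one can choose $\ell_0=2r/R+O(\log r)$ with $Q\rho^2\ge4^r$. Let $r'$ be the integer with
$$\tfrac1{256}<Q\rho^24^{-r'}\le\tfrac1{64}.$$
Then $r\le r'=O(r)$.

*Random families.* Form two independent families $\mathcal U$ and $\mathcal V$. Each contains every $g$-set independently with probability $\rho$. Give every member an independent uniform label in $\{0,1\}^{r'}$.

Let $W_0$ be the set of words with exactly $g+f$ ones. If the ones of $z\in W_0$ contain exactly one member of $\mathcal U$, let $\mathrm{dec}_0(z)$ be its label. Otherwise let $\mathrm{dec}_0(z)=\bot$. Define $W_1$ and $\mathrm{dec}_1$ in the same way, using zeros and $\mathcal V$.

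For disjoint $U\in\mathcal U$ and $V\in\mathcal V$, let $C(U,V)$ be the subcube with ones on $U$, zeros on $V$, and all other loci free. On this subcube, each $W_v$ has probability $p=\binom df2^{-d}$. Thus $\lg(1/p)=d\varphi(b)+O(\log r)$, as required. Every point of the subcube has ones on $U$ and zeros on $V$, so neither decoder returns a wrong label.

*Good pairs.* Call such a pair $(U,V)$ *good* if both of the following hold:

- for each $v$, the decoder returns $\bot$ on at most a $\xi$ fraction of $C(U,V)\cap W_v$;
- no other disjoint pair in $\mathcal U\times\mathcal V$ has the same two labels.

Fix disjoint $U$ and $V$, and condition on $U\in\mathcal U$ and $V\in\mathcal V$. A given point of $C(U,V)\cap W_v$ decodes to $\bot$ with probability at most $\rho J=\xi/8$. By Markov's inequality, the first condition fails with probability at most $2/8$.

Since $\binom{g+d}g\le\sqrt Q$, the expected number of other pairs with the same labels is at most
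$$Q\rho^24^{-r'}+2\binom{g+d}g\rho\,2^{-r'}\le\frac1{64}+\frac28.$$
Here the second term counts pairs that share $U$ or $V$. The pair is therefore good with conditional probability above $1/4$.

The expected number of good pairs exceeds $Q\rho^2/4>2^{-10}4^{r'}$. Fix an outcome with at least this many. Good pairs have distinct label pairs, and these form a set of density at least $2^{-10}$ in $\mathbb F_2^{2r'}$.

*Covering all messages.* Take $2^{11}r'$ independent uniform translates of this set. A given vector is missed with probability at most $e^{-2r'}<4^{-r'}$. Hence some such collection covers $\mathbb F_2^{2r'}$.

Append $O(\log r)$ fixed loci that name a translate. Membership in $W_v$ ignores these loci. Each decoder adds its half of the translation vector to the label it finds, and keeps the first $r$ bits. Every pair $(w_0,w_1)$ is now realized by a good pair and a translate. ∎

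**Proof of Theorem 4.2.** Let $r$ be the suffix length from Appendix A. For the first claim, use the $(2r,r,1,0)$-block that writes both messages in fixed loci, and put $R=1$. For the second, use Lemma 4.1. Condition (2) then gives $p\ge n\epsilon$ for large $n$.

Let $k$ be the least even integer with $k\ge(1+n^{-1/2})/\epsilon$. In both cases,
$$\xi=O(n^{-2})\qquad\text{and}\qquad(1-p)^{k/2}\le e^{-n/2}.$$

*The parents.* Call $y$ *heavy* if $\mu(y)\ge n\epsilon$, and *light* otherwise. Let $M$ be the total light mass. Form a sorted table with $c_y=\lfloor k\mu(y)/M\rfloor$ copies of each light $y$, taking $c_y=0$ if $M=0$. It has at most $k$ entries.

Round $M$ and the heavy probabilities to multiples of $1/N$ that sum to 1, changing each by at most $1/N$. The genome has three parts.

- A *header* of fixed loci stores $y'$, $y''$, the table's prefixes, and the heavy phenotypes with their rounded probabilities. There are at most $1/(n\epsilon)$ heavy phenotypes, so $O(n+1/\epsilon)$ bits suffice.
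- There are $k/2$ *blocks*. A *slot* is a pair $(i,v)$, where $i$ is a block and $v\in\{0,1\}$. The slots store the suffixes in order. Unused slots store zeros.
- A *pool* of $3n$ free loci is read as three $n$-bit strings $u_1,u_2,u_3$.

Parent $x'$ has 0 at every free locus, and $x''$ has 1. The total length is $k\ell/2+O(n+1/\epsilon)=(1+o(1))T/R$.

*The encoding.* On a genome with a valid header, $E$ acts as follows. Elsewhere it is arbitrary.

1. If the pool is all zeros, return $y'$. If it is all ones, return $y''$.
2. Use $u_1$ to return each heavy phenotype with its rounded probability. With the remaining probability, continue.
3. Read $u_2$ as an integer. Fail if $u_2\ge k\lfloor N/k\rfloor$. Otherwise let $u_2\bmod k$ name a slot $(i,v)$.
4. Scan the blocks cyclically from $i$, and find the first block $i'$ whose content lies in $W_v$. Fail if there is none. Otherwise *select* the slot $(i',v)$.
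5. Fail if this slot is unused or decodes to $\bot$. Otherwise return its prefix followed by the decoded suffix.

On any failure, $E$ returns $u_3$.

*The error.* Step 1 gives the parents their phenotypes. It alters the child distribution by at most $2N^{-3}$, so it suffices to analyze the other steps. Failures add at most $1/N$ to each phenotype. Heavy phenotypes therefore have error $O(1/N)$, and $1/N=o(\epsilon/n)$ because $\gamma<1$.

Condition on reaching Step 3. For each $v$, the blocks lie in $W_v$ independently, each with probability $p$. By cyclic symmetry, every slot is selected with the same probability. This probability lies between $(1-k/N)(1-e^{-n/2})/k$ and $1/k$. Given that $(i',v)$ is selected, block $i'$ is uniform on the part of its subcube in $W_v$. Decoding then fails with probability at most $\xi$.

A light phenotype $y$ thus has overall probability
$$\frac{Mc_y}k\big(1-O(n^{-2})\big)+O(1/N).$$
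Now $0\le\mu(y)-Mc_y/k\le1/k$ and $\mu(y)<n\epsilon$. The error is therefore at most
$$\frac\epsilon{1+n^{-1/2}}+O\Big(\frac\epsilon n\Big),$$
which is below $\epsilon$ for large $n$. ∎

**Proof of Corollary 4.3.** By Proposition 3.1 and Theorem 4.2, $\underline a(\gamma)\ge1$ always, and $\underline a(\gamma)\ge R(\delta,b)$ whenever (2) holds.

First take $b=1$. Then $\varphi(b)=1$ and $R=1-\delta+h(\delta)$. For any $\gamma>0$, a small enough $\delta$ satisfies (2) and gives $R>1$.

The ratio $2\delta/R$ is strictly increasing in $\delta$, since $R/\delta=1/\delta-1+h(\delta)/\delta$ is strictly decreasing. At $\delta=1/3$, one has $R=\lg3$, and the ratio is $2/(3\lg3)=\gamma^*/(1-\gamma^*)$. So if $\gamma\ge\gamma^*$, every $\delta<1/3$ satisfies (2). Letting $\delta\uparrow1/3$ gives $\underline a(\gamma)\ge\lg3$.

Finally, fix $\eta\in(0,1)$, let $\gamma\downarrow0$, and take
$$\delta=(1-\eta)\frac{\ln2}4\,\gamma\lg^2\frac1\gamma,\qquad b=\frac2{\lg(1/\delta)}.$$
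By (1), $R\ge1+\delta$. Since $\lg(1/\delta)\sim\lg(1/\gamma)$, one has $2\delta\varphi(b)\sim\delta b^2/\ln2\sim(1-\eta)\gamma$. Thus (2) holds for small $\gamma$, and $\underline a(\gamma)\ge1+\delta$. As $\eta$ is arbitrary, the claim follows. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Fix a realizable tuple $\mathbf y=(y_1,\dots,y_k)$ and a subcube $C$ that realizes it. Let $S_j=C\cap E^{-1}(y_j)$, so that $|S_j|\ge q|C|$.

Generate symbols $\sigma_1,\dots,\sigma_L\in\Sigma$ in order, and write $X_{j,i}=\chi_j(\sigma_i)$.

- At a fixed locus $i$, let $\sigma_i$ be $+$ or $-$, according to the allele.
- At a free locus $i$, let $b_{j,i}$ be the mean of coordinate $i$ for a uniform point of $S_j$, given that its earlier coordinates are $X_{j,1},\dots,X_{j,i-1}$. Draw $\sigma_i$ from the distribution that Definition 4 provides for $(b_{1,i},\dots,b_{k,i})$.

Given the entire past, $X_{j,i}$ has the correct conditional law, and this law depends only on the past of row $j$. By induction, the row $X_j$ is uniform on $S_j$. The chain rule for entropy gives
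$$\sum_{i\text{ free}}\mathbb E\,\varphi(b_{j,i})=\lg|C|-H(X_j)=\lg\frac{|C|}{|S_j|}\le\lg\frac1q.$$
Let $\Pi$ be the law of $(\sigma_1,\dots,\sigma_L)$. In the chain rule for relative entropy, each fixed locus contributes exactly $A$. Therefore
$$D(\Pi\|P^{\otimes L})\le AL+\lambda k\lg(1/q).$$

Let $\Omega_{\mathbf y}\subseteq\Sigma^L$ be the set of strings whose $j$th row has phenotype $y_j$ for every $j$. Since $\Pi$ is supported on this set,
$$P^{\otimes L}(\Omega_{\mathbf y})\ge2^{-D(\Pi\|P^{\otimes L})}\ge2^{-AL}q^{\lambda k}.$$
The sets $\Omega_{\mathbf y}$ are pairwise disjoint, which proves the first claim.

For the second, take $k$ as in (4) and $q=1/(k(n+1))$. In an $\epsilon$-expressive encoding, every tuple of $k$ distinct phenotypes is realizable. For large $n$ there are at least $(N/2)^k$ such tuples. Hence
$$AL_{\rm uni}\ge k(n-1)-\lambda k\lg(k(n+1))=(1-\lambda\gamma+o(1))\frac n\epsilon.$$
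Together with $L_{\rm mut}=(1-\gamma+o(1))n/\epsilon$, this gives (3). ∎

**A family of alphabets.** The next two proofs share a construction. Fix $0<\omega\le1$ and a finite set $G\subset(-1,1)$. Let
$$\Sigma=\{+,-\}\cup\big(G\times\{-1,1\}^k\big),\qquad\chi_j(s,x)=x_j.$$
Symbols $(s,x)$ are called *mixed*. Under $P$, each of $+$ and $-$ has probability $1/(2+\omega)$, so $A=\lg(2+\omega)$. With the remaining probability, $P$ draws $s$ uniformly from $G$, and then draws independent signs $x_j$ of mean $s$.

Let $\pi$ give probabilities $\pi_+$, $\pi_-$, and $\pi_*$ to $+$, $-$, and the mixed symbols. Given a mixed symbol, let it draw $s$ from a law $\nu$, and then draw independent signs of means $\beta_j(s)$. Write $D(\beta\|s)$ for the relative entropy between signs of means $\beta$ and $s$. The chain rule gives
$$D(\pi\|P)-A=-H(\pi_+,\pi_-,\pi_*)+\pi_*\Big[\lg\frac1\omega+D(\nu\|\mathrm{Unif}(G))+\sum_j\mathbb E_\nu D(\beta_j(s)\|s)\Big].\tag{5}$$
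Write $\Psi=\sum_j\varphi(b_j)$. To prove admissibility, it suffices to choose $\pi$ with means $b_j$ so that (5) is at most $\lambda\Psi$.

**Proof of Theorem 5.2.** Fix $\eta\in(0,\frac14)$. Let $G=\eta\mathbb Z\cap(-1,1)$ and $K=100+\lg|G|+3/\eta$. The claim is that, for every $\Lambda\ge0$, the pair
$$A=\lg(2+2^{-\Lambda}),\qquad\lambda=\frac{\ln2}4\Big(\frac{\Lambda+K}{1-2\eta}\Big)^2\tag{6}$$
is admissible. Take $\omega=2^{-\Lambda}$. Given $b_1,\dots,b_k$, put
$$\tau=\frac1{1-2\eta}\Big(\frac12\sum_jb_j^2\Big)^{1/2}.$$
The bound $\varphi(b)\ge b^2/(2\ln2)$ gives
$$\Psi\ge\frac{(1-2\eta)^2\tau^2}{\ln2},\qquad\lambda\Psi\ge\frac{\tau^2(\Lambda+K)^2}4.$$

*Case 1: $\tau=0$.* Take $\pi_\pm=\frac12$. Then (5) equals $-1$.

*Case 2: $0<\tau\le\frac12$.* Put $u_j=b_j/\tau$, so that $\sum_ju_j^2=2(1-2\eta)^2$. The smallest interval containing 0 and all the $u_j$ has length at most $(2\sum_ju_j^2)^{1/2}=2-4\eta$. The shifts that place it inside $[-1+\eta,1-\eta]$ form an interval of length at least $2\eta$, so one of them is some $s\in G$. In particular, $|s|\le1-\eta$.

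Let $\nu$ be the point mass at $s$, and take
$$\pi_*=\tau,\qquad\pi_\pm=\frac{1-\tau\mp\tau s}2,\qquad\beta_j=s+u_j.$$
The mean of $\chi_j$ is $-\tau s+\tau(s+u_j)=b_j$. Bounding relative entropy by the chi-squared divergence gives
$$\sum_jD(s+u_j\|s)\le\frac{\sum_ju_j^2}{(1-s^2)\ln2}\le\frac3\eta.$$
Since $\varphi(x)\le|x|$, one also has
$$H(\pi_+,\pi_-,\pi_*)\ge(1-\tau)\Big(1-\varphi\Big(\frac{\tau s}{1-\tau}\Big)\Big)\ge1-2\tau.$$
Thus (5) is at most $\tau(\Lambda+K)-1\le\tau^2(\Lambda+K)^2/4\le\lambda\Psi$.

*Case 3: $\tau>\frac12$.* Take $\pi_*=1$, $s=0$, and $\beta_j=b_j$. Then (5) is at most $\Lambda+K+\Psi$. Here $\Psi>1/12$, $\lambda\ge(\Lambda+K)^2/6$, and $\Lambda+K\ge100$. These imply $(\lambda-1)\Psi\ge\Lambda+K$.

This proves the claim. For $\gamma=0$, (3) gives $\overline a(0)\le\lg(2+2^{-\Lambda})$ for every $\Lambda$, so $\overline a(0)\le1$.

For $\gamma\downarrow0$, take $\Lambda=\lg(1/\gamma)$. Then $A=1+O(\gamma)$ and $\lambda\gamma\to0$, so (3) gives
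$$\overline a(\gamma)\le1+\Big(\frac{\ln2}{4(1-2\eta)^2}+o(1)\Big)\gamma\lg^2\frac1\gamma.$$
As $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 5.3.** Since $\gamma<\gamma^*$, there is $c\in(1,2)$ with
$$\frac c3>\frac{\gamma\lg3}{1-\gamma}.\tag{7}$$
Let $b_0\in(\frac12,1)$ satisfy $\varphi(b_0)=c/2$. For small $\kappa>0$, put
$$\theta=\kappa\sqrt{\lg(1/\kappa)},\qquad\omega=2^{-c\theta},\qquad G=\{-\sqrt\kappa,\sqrt\kappa\}.$$
The claim is that $A=\lg(2+\omega)$ is admissible with some $\lambda=1+\theta+O(\kappa)$. All implied constants depend only on $c$.

*Three estimates.* Let $\nu$ be a law on $G$ with $|\mathbb E_\nu s|\le2\kappa$. Note that $s^2=\kappa$ always. First,
$$D(\nu\|\mathrm{Unif}(G))=\varphi\big(\mathbb E_\nu s/\sqrt\kappa\big)\le4\kappa.\tag{8}$$
Second, $\mathbb E_\nu\lg(1\pm s)=O(\kappa)$. So for every constant $\beta\in[-1,1]$,
$$\mathbb E_\nu D(\beta\|s)=\varphi(\beta)-\tfrac{1+\beta}2\,\mathbb E_\nu\lg(1+s)-\tfrac{1-\beta}2\,\mathbb E_\nu\lg(1-s)\le\varphi(\beta)+O(\kappa).\tag{9}$$
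Third, let $F(x)=1/(1-x^2)$. Taylor's formula gives
$$D(s+u\|s)=\frac{u^2}{\ln2}\int_0^1(1-t)F(s+tu)\,dt,$$
and at $s=0$ this equals $\varphi(u)$. Uniformly for $|x|\le\frac23$, one has $\mathbb E_\nu F(s+x)=F(x)+O(\kappa)$ and $F(x)\ge1$. Hence
$$\mathbb E_\nu D(s+u\|s)\le(1+O(\kappa))\varphi(u)\qquad\text{for }|u|\le\tfrac23.\tag{10}$$

*The coupling.* Given $b_1,\dots,b_k$, set $\alpha=0$ if $\Psi\ge c$, and $\alpha=\kappa$ if $\Psi<c$. In the latter case, there cannot be both a $b_j\ge b_0$ and a $b_{j'}\le-b_0$. Since $P$ is invariant under reversing all signs, assume in that case that every $b_j>-b_0$.

Take $\pi_+=\alpha$, $\pi_-=0$, and $\pi_*=1-\alpha$. Choose $\nu$ with $\mathbb E_\nu s=-\alpha/(1-\alpha)$, and let
$$\beta_j(s)=\begin{cases}s+\dfrac{b_j}{1-\alpha}&\text{if }|b_j|\le\frac12,\\[2ex]\dfrac{b_j-\alpha}{1-\alpha}&\text{if }|b_j|>\frac12.\end{cases}$$
For small $\kappa$, the law $\nu$ exists and all these values lie in $[-1,1]$. In both cases, the mean of $\chi_j$ is $\alpha+(1-\alpha)\mathbb E_\nu\beta_j(s)=b_j$.

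*The cost of a row.* Every $j$ satisfies
$$\mathbb E_\nu D(\beta_j(s)\|s)\le(1+O(\kappa))\varphi(b_j).\tag{11}$$
For $|b_j|\le\frac12$, this follows from (10) and $\varphi(b_j/(1-\alpha))\le(1+O(\kappa))\varphi(b_j)$. The latter holds because $x\varphi'(x)/\varphi(x)$ is bounded for $0<|x|\le\frac23$.

For $|b_j|>\frac12$, one has $\varphi(\beta_j)\le\varphi(b_j)+O(\kappa)$, for one of the following reasons:

- If $\alpha=0$, then $\beta_j=b_j$.
- If $\alpha=\kappa$ and $b_j>\frac12$, then $0\le\beta_j\le b_j$.
- If $\alpha=\kappa$ and $-b_0<b_j<-\frac12$, then $|\beta_j-b_j|=O(\kappa)$, and $\varphi$ is Lipschitz near $[-b_0,-\frac12]$.

Since $\varphi(b_j)\ge\varphi(\frac12)>0$, inequality (9) now gives (11).

*The cost of a column.* The bracket in (5) is nonnegative. By (8) and (11),
$$D(\pi\|P)-A\le-h(\alpha)+c\theta+4\kappa+(1+O(\kappa))\Psi.$$
If $\Psi\ge c$, the right side is at most $(1+\theta+O(\kappa))\Psi$. If $\Psi<c$, it is at most
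$$\Psi-\kappa\lg(1/\kappa)+c\theta+O(\kappa),$$
which is at most $\Psi$ for small $\kappa$. This proves the claim.

*Conclusion.* As $\kappa\to0$, one has $\theta\to0$ and $\kappa=o(\theta)$. Thus $A=\lg3-c\theta/3+o(\theta)$ and $\lambda=1+\theta+o(\theta)$. By (3),
$$\overline a(\gamma)\le\lg3-\theta\Big(\frac c3-\frac{\gamma\lg3}{1-\gamma}\Big)+o(\theta).$$
By (7), this is less than $\lg3$ for small $\kappa$. ∎

**Proof of Corollary 5.4.** Apply Lemma 5.1 with $k=m$, $q=1/(2m)$, and the pair (6) for fixed $\eta$ and $\Lambda$. For large $n$, this gives
$$m(n-1)\le AL+\lambda m\lg(2m).$$
Since $\lg(2m)=o(n)$, it follows that $\liminf L/(mn)\ge1/A$. Now let $\Lambda\to\infty$, so that $A\to1$. ∎

**Proof of Theorem 5.5.** The lower bound is part of Proposition 3.1. For the upper bound, take the rounded table with $k=\lceil1/\epsilon\rceil$ entries. Lay out the genome as
$$t_0\,B_1\,t_1\,B_2\cdots B_k\,t_k.$$
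Each marker bit $t_j$ is 0 in $x'$ and 1 in $x''$. The segments $B_j$ have equal length. Each holds a payload of $\lceil r/2\rceil$ bits and an equal share of a header.

The header is the same in both parents, so every child inherits it intact. It has $O(n+k)$ bits, and stores $y'$, $y''$, all prefixes, and the complete first and last entries. For $2\le j\le k-1$, put the first half of suffix $j$ in the payload of $B_{j-1}$ in $x'$. Put the second half in the payload of $B_{j+1}$ in $x''$.

Let $E$ return $y'$ if all markers are 0, and $y''$ if all are 1. In a child, the cut falls between $t_{j-1}$ and $t_j$ for a uniform $j\in\{1,\dots,k\}$, and the markers reveal $j$. If $j\in\{1,k\}$, entry $j$ is in the header. Otherwise the child has $B_{j-1}$ from $x'$ and $B_{j+1}$ from $x''$, so it again contains entry $j$. Let $E$ return that entry.

The child phenotype is a uniform entry of the table, and the length is $kr/2+O(n+k)=(\frac12+o(1))T$. ∎
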